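# The Exact Second Segment of the Two-File Rate Memory Tradeoff with Linear Placement, and Small-Cache Bounds for Arbitrary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(N,K)$ cache network with $N\le K$, the cut set bound $R\ge N-NM$ is tight up to cache size $M=1/K$. Vijith Kumar, Rai and Jacob determined how the tradeoff continues when $K\le 2N-1$ and left the case $K\ge 2N$ open. For two files and every $K\ge4$, we determine the whole second segment of the tradeoff under linear placement and arbitrary delivery. We find both its slope and its right endpoint, which is asymptotic to $8/(5K)$. The optimal scheme is built from duals of minimum bandwidth regenerating codes and strictly improves on the Tian–Chen scheme. For $K=4$ it completes the linear placement tradeoff.

With no restriction on the code, we show that on the same interval the optimal two-file rate exceeds the cut set bound by between $\frac{8}{3K}$ and $\frac{8}{3K-2}$ times $M-\frac1K$. For $N\ge3$, $K\ge2N$ and arbitrary codes, we determine this excess on a shorter interval to within a factor that tends to $1+2/(N-1)^3$ as $K\to\infty$. The earlier bounds leave a factor tending to $N(N-1)$.

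## I. Introduction

A cache network stores data near its users before their requests are known, so that less must be transmitted afterwards. In the $(N,K)$ network of Maddah-Ali and Niesen [1], a server holds independent, uniformly distributed files $W_1,\dots,W_N$ of equal size. In the placement phase, user $k$ receives a cache $Z_k$ of size $M$. In the delivery phase, user $k$ requests $W_{d_k}$ and the server broadcasts a message $X_{\mathbf d}$ of size at most $R$. Sizes and entropies are measured in files, so

$$H(Z_k)\le M,\qquad H(X_{\mathbf d})\le R,\tag{1}$$

$$H(W_{d_k}\mid Z_k,X_{\mathbf d})=0,\qquad H(Z_k,X_{\mathbf d}\mid W_1,\dots,W_N)=0.\tag{2}$$

Let $R^*(M)$ be the lower boundary of the closure of the set of achievable pairs. A scheme has *linear placement* if the files are vectors over a finite field and each cache is a linear function of them. Its delivery may be nonlinear. Let $R_L(M)$ be the corresponding boundary for these schemes.

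Our lower bounds use only demands in which every file is requested, while our schemes serve all demands. The new results therefore hold under either convention.

Following Tian [6], we assume in the lower bounds that joint entropies are invariant under relabelling users and files. This is arranged by running all relabelled copies of a scheme side by side, which preserves $M$, $R$ and linearity of the placement.

Yu et al. [7] solved the problem for uncoded placement. Coded placement does better for small caches when $N\le K$, and Table I lists the exact results closest to ours. In particular, Vijith Kumar, Rai and Jacob [4] proved that the scheme of Gómez-Vilardebó [3] is optimal just beyond $M=1/K$ when $K\le2N-1$. For $K\ge2N$ they obtained a lower bound without a matching scheme.

Even the two-file network, studied in [5], [6], [8], is unresolved there. Tuninetti [9] recently solved it for row-wise placement, and records that the unrestricted problem is open on $(1/K,2/K]$ for every $K\ge4$.

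**Table I. Exact results for small caches**

| Work | Cache size | Rate | Condition |
|---|---|---|---|
| Chen et al. [2] | $[0,\frac1K]$ | $N-NM$ | $N\le K$ |
| [3], [4] | $[\frac1K,\frac{N}{K(N-1)}]$ | $N-\frac1K-(N-1)M$ | $N\le K\le 2N-1$ |
| Tuninetti [9] | $[\frac1K,\frac{N}{K(N-1)}]$ | $N-\frac1K-(N-1)M$ | $N\le K$, row-wise placement |
| This paper | $[\frac1K,M_K]$ | $2-2M+\frac{KM-1}{\Lambda_K}$ | $N=2$, $K\ge4$, linear placement |

The unknown quantity in this range is the *excess* over the cut set bound,

$$\Delta=R+NM-N.\tag{3}$$

The optimal excess is convex in $M$ and vanishes at $M=1/K$. Write $\delta(N,K)$ for its right derivative there. For $K\ge2N$, Theorem 2 of [4] and the schemes of [3], [5] give

$$\frac{2}{K+3-2N}\le\delta(N,K)\le\min\Big\{1,\frac{2N(N-1)}{K+2N-3}\Big\}.\tag{4}$$

To state our results, let $K\ge4$ and $\mu=\lfloor (K-1)/2\rfloor$. Define

$$\overline\Lambda_K=\sum_{s=1}^{\mu}(K-s+1)+\frac{K+2}{4}\mathbf 1_{\{K\text{ even}\}}=\begin{cases}3(K^2-1)/8,&K\text{ odd},\\ (3K^2-4)/8,&K\text{ even}.\end{cases}\tag{5}$$

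Put $\Theta_4=\frac14$ and, for $K\ge5$,

$$\Theta_K=\min_{p\in\{2,\dots,\mu\}}\Big\{\frac{p-1}{2}+\frac1p\sum_{s=p+1}^{\mu}\frac{(K-2s)(s-p)}{s-1}\Big\}.\tag{6}$$

Finally, let

$$\Lambda_K=\overline\Lambda_K-\Theta_K,\qquad M_K=\frac{K-1}{K(K-1)-\Lambda_K}.\tag{7}$$

We prove the following.

- For $N=2$ and every $K\ge4$, the function $R_L$ is given by the last row of Table I, and $M_K$ is a corner point of $R_L$.
- For $N=2$, $K\ge4$ and arbitrary codes, $\frac{8}{3K}<\delta(2,K)<\frac{8}{3K-2}$. Thus $K\delta(2,K)\to\frac83$, whereas (4) allows any limit between 2 and 4.
- For $N\ge3$, $K\ge2N$ and arbitrary codes,
$$\frac{2N}{K+2N+1+2K/(N-1)^3}\le\delta(N,K)\le\frac{2N}{K+1}.$$
The upper bound is strict when $K>4N^2-10N+8$.

Several ingredients come from earlier work. Conditioning on all files but one and adding caches one at a time is taken from [4]. Our Lemma 2 parallels the cut set bound for regenerating codes [11]. The use of common information for linear codes is standard [13], and Cao and Xu [10] applied it to the $(3,3)$ network. Our delivery is a form of interference elimination [5], and our main component codes are duals of the repair-by-transfer codes of [12].

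We write $[K]=\{1,\dots,K\}$, $Z_T=(Z_l)_{l\in T}$, $W_{-n}=(W_m)_{m\ne n}$ and $x^+=\max\{x,0\}$. For a given demand, the *group* $G_n$ is the set of users requesting $W_n$.

## II. Example network

The $(2,4)$ network is the example used in [4] for the open case. It shows how the pieces of the general argument fit together.

**Lemma 1.** *In the $(2,4)$ network, every pair achievable with linear placement satisfies*
$$26M+21R\ge38,\qquad 21M+18R\ge32.$$

*Proof.* Let $h_j=M-H(Z_{j+1}\mid Z_1,\dots,Z_j,W_2)$. The chain rule gives $4M-1\le h_0+h_1+h_2+h_3$. Lemma 2 below, in the form (14)–(15), provides numbers $\sigma,\Gamma\ge0$ with
$$h_0\le\sigma,\qquad h_2\le\tfrac32\Delta,\qquad h_3=3\Delta-2\sigma-\Gamma.$$
For linear placement, Lemma 3 adds $h_1\le\frac12(\sigma+h_2+\Gamma)$. Hence
$$4M-1\le\tfrac{21}{4}\Delta-\tfrac12(\sigma+\Gamma)\le\tfrac{21}4\Delta-\tfrac14(3\Delta-h_3).$$
The two claims follow from $h_3\le3\Delta$ and $h_3\le M$, respectively. ∎

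The two lines meet at $(\frac49,\frac{34}{27})$, and Theorem 4 achieves this pair as follows. A file consists of four $4\times4$ matrices with zero diagonal. Three are symmetric. In the fourth, the six differences $x_{kl}-x_{lk}$ form a word of a $[6,3]$ MDS code. A file thus has $18+9=27$ symbols. User $k$ stores 12 linear combinations of the $k$th rows of the two files.

If one user is alone in its request, the delivery leaves no interference in its cache and four dimensions of interference in each other cache. This saves $12+8$ of the 54 library symbols. If the users split evenly, every cache has two dimensions of interference and the saving is $10+10$. In both cases 34 symbols are sent.

## III. New lower bounds

For $0\le j\le K-1$, put
$$h_j=M-H(Z_k\mid Z_T,W_{-n}),\qquad |T|=j,\ k\notin T.\tag{8}$$
By symmetry this depends only on $j$. The chain rule gives $\sum_j(M-h_j)=H(Z_{[K]}\mid W_{-n})\le1$. Therefore
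$$KM-1\le\sum_{j=0}^{K-1}h_j,\qquad h_j\le M.\tag{9}$$

The next lemma divides the excess $\Delta$ among the groups.

**Lemma 2.** *Fix a demand with all groups nonempty, let $X$ be its broadcast, and put $i_n=M-H(W_n\mid X)$. For $k\in G_n$ and $T\cap G_n=\emptyset$,*

$$0\le H(Z_k\mid X,W_n)\le i_n,\tag{10}$$

$$i_1+\dots+i_N\le\Delta,\tag{11}$$

$$H(Z_k\mid X,W_{-n})\ge M-\Delta+\sum_{m\ne n}i_m,\tag{12}$$

$$h_{|T|}\le\Delta-\sum_{m\ne n}i_m+\sum_{l\in T}i_{d_l}.\tag{13}$$

*Proof.* By (2), $H(Z_k\mid X,W_n)=H(Z_k\mid X)-H(W_n\mid X)$, which gives (10). Next,
$$H(W_1,\dots,W_N\mid X)\ge N-R=NM-\Delta,$$
and subadditivity gives (11). It also gives
$$H(Z_k\mid X,W_{-n})\ge H(W_n\mid X,W_{-n})\ge NM-\Delta-\sum_{m\ne n}(M-i_m),$$
which is (12). Finally,
$$H(Z_k\mid Z_T,W_{-n})\ge H(Z_k\mid X,W_{-n})-\sum_{l\in T}H(Z_l\mid X,W_{d_l}),$$
so (13) follows from (10) and (12). ∎

### A. Case I: $N=2$, $K\ge4$

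For $1\le J\le K-1$, consider a demand in which $J$ users request $W_2$, and let $b_J=i_2$. By symmetry $i_1=b_{K-J}$. Lemma 2 becomes
$$b_J\ge0,\qquad b_J+b_{K-J}\le\Delta,\qquad h_j\le\Delta+(j-1)b_J\quad(0\le j\le J).\tag{14}$$
Define
$$\sigma_J=\Delta-b_J\ge b_{K-J},\qquad \Gamma_J=\sigma_J+Jb_J-h_J\ge0.\tag{15}$$

We pair $h_s$ with $h_{K-s}$. For $1\le s\le\mu$, let
$$g_s=(K-s)\Delta-h_{K-s}=(K-s-1)\sigma_{K-s}+\Gamma_{K-s}\ge0,\tag{16}$$
and set
$$\lambda_1=\Delta-h_0-h_1+\tfrac34g_1,\qquad \lambda_s=\Delta-h_s+g_s\quad(2\le s\le\mu).$$
For even $K$, (14) gives $b_{K/2}\le\Delta/2$, and so $h_{K/2}\le(K+2)\Delta/4$. Substituting into (9) yields, for either parity,
$$KM-1\le\overline\Lambda_K\Delta-\sum_{s=1}^{\mu}\lambda_s-\tfrac14g_1.\tag{17}$$

**Theorem 1.** *For the $(2,K)$ network with $K\ge4$, every achievable pair satisfies*
$$\overline\Lambda_K(R+2M-2)\ge KM-1.$$

*Proof.* By (17), it suffices to show that
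$$\lambda_1\ge0,\qquad \lambda_s\ge\frac{K-2s}{s-1}(h_s-\Delta)^+\quad(2\le s\le\mu).\tag{18}$$
The first inequality follows from $h_1\le\Delta$ and $h_0\le\sigma_{K-1}\le g_1/2$. The second is immediate if $h_s\le\Delta$. Otherwise (14)–(16) give
$$g_s\ge(K-s-1)b_s\ge\frac{K-s-1}{s-1}(h_s-\Delta),$$
and we subtract $h_s-\Delta$. ∎

For $K=4$ this is the computer-derived bound $14M+11R\ge20$ of [6]. Linear placement imposes a further constraint, which limits how quickly $h_j/j$ can decrease.

**Lemma 3.** *With linear placement, for $1\le j\le t\le J\le K-1$,*
$$h_j\le\Big(1-\frac jt\Big)\sigma_J+\frac jt\,(h_t+\Gamma_J).$$

*Proof.* Take a demand with $|G_2|=J$, fix $k\in G_1$, and write $Y=(X,W_2)$. Given $W_2$, the cache $Z_l$ is equivalent to the values of a space $L_l$ of linear forms in $W_1$. For $T\subseteq G_2$, let $A_T$ consist of the values of the forms in $L_k\cap\sum_{l\in T}L_l$.

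Then $A_T$ is a function of $(Z_k,W_2)$, a function of $(Z_T,W_2)$, and a function of $A_S$ whenever $S\supseteq T$. The dimension formula gives $H(A_T\mid W_2)=I(Z_k;Z_T\mid W_2)$. Consequently,
$$\tau(T):=h_{|T|}-H(A_T\mid Y)=M-H(Z_k\mid W_2)+I(A_T;X\mid W_2).$$
This is nondecreasing in $T$. Replacing $A_T$ by $Z_k$ in the last term and using (12) gives
$$\tau(T)\le M-H(Z_k\mid Y)\le\sigma_J.\tag{19}$$

Fix $S\subseteq G_2$ with $|S|=t$. By (10) and (19),
$$H(Z_S\mid Y)\ge H(Z_{G_2}\mid Y)-(J-t)b_J\ge H(A_{G_2}\mid Y)-(J-t)b_J\ge tb_J-\Gamma_J.\tag{20}$$
Let $\mathbb E$ denote the average over the $j$-element subsets $T$ of $S$. Then
$$\begin{aligned}
h_j-\tau(S)&\overset{(a)}\le\mathbb E\,H(A_T\mid Y)\overset{(b)}\le\mathbb E\,I(A_S;Z_T\mid Y)\\
&\overset{(c)}\le jb_J-\frac jt\,H(Z_S\mid A_S,Y)\\
&\overset{(d)}=jb_J-\frac jt\big[H(Z_S\mid Y)-H(A_S\mid Y)\big]\\
&\overset{(e)}\le\frac jt\big[\Gamma_J+h_t-\tau(S)\big].
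\end{aligned}$$
The steps are justified as follows.

- (a) uses $\tau(T)\le\tau(S)$.
- (b) holds because, given $Y$, each of $A_S$ and $Z_T$ determines $A_T$.
- (c) uses (10) and Han's inequality [14]: the average joint entropy of $j$ out of $t$ variables is at least $j/t$ times the joint entropy of all $t$.
- (d) holds because $(Z_S,Y)$ determines $A_S$.
- (e) uses (20).

Rearranging and applying (19) completes the proof. ∎

**Theorem 2.** *For the $(2,K)$ network with $K\ge4$, every pair achievable with linear placement satisfies*
$$\Lambda_K\Delta\ge KM-1+\tfrac14\big((K-1)\Delta-M\big)^+,\qquad \Delta=R+2M-2.$$

*Proof.* The proof of Lemma 1 covers $K=4$, so let $K\ge5$. By (9) and (16), $g_1\ge((K-1)\Delta-M)^+$. In view of (17), we must show that $\sum_s\lambda_s\ge\Theta_K\Delta$. By (18) we may assume $\Delta>0$.

We first claim that
$$\lambda_s\ge\Delta-\frac st\,h_t\qquad(1\le s<t\le\mu).\tag{21}$$
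For $s\ge2$, Lemma 3 with $J=K-s$ gives
$$h_s\le\tfrac st h_t+\sigma_{K-s}+\Gamma_{K-s}\le\tfrac sth_t+g_s.$$
For $s=1$, we also use $h_0\le\sigma_{K-1}$ and $K\ge5$ to obtain
$$h_0+h_1\le\tfrac1th_t+2\sigma_{K-1}+\tfrac12\Gamma_{K-1}\le\tfrac1th_t+\tfrac34g_1.$$
This proves (21).

Let $e=\max_s(\Delta-\lambda_s)/s$, attained at $s^*$. Then $\lambda_s\ge\Delta-es$ for all $s$. By (18), $es^*\le\Delta$, and in particular $e\le\Delta$. If $es>\Delta$, then $s>s^*$, and (21) applied to $s^*<s$ gives $h_s\ge es$. Together with (18), this shows that
$$\lambda_s\ge\varphi_s(e):=\begin{cases}\Delta-es,&es\le\Delta,\\[2pt] \dfrac{K-2s}{s-1}(es-\Delta),&es>\Delta.\end{cases}\tag{22}$$

On $(-\infty,\Delta]$, the function $\sum_{s=1}^{\mu}\varphi_s$ is continuous and piecewise linear, with breakpoints $\Delta/\mu,\dots,\Delta/2$. It decreases to the left of $\Delta/\mu$. To the right of $\Delta/2$ its slope is at least $2(K-4)-1>0$. Its minimum is therefore attained at some $\Delta/p$ with $2\le p\le\mu$, and by (6) equals $\Theta_K\Delta$. ∎

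### B. Case II: $N\ge3$, $K\ge2N$

**Theorem 3.** *For $N\ge3$ and $K\ge2N$, every achievable pair satisfies*
$$R+NM-N\ge\frac{2N}{K+2N+1+2K/(N-1)^3}\Big(M-\frac1K\Big).$$

*Proof.* Put $r=N-1$, $a=\lfloor K/N\rfloor$, $\theta=\Delta/N$ and $u_j=h_j-\Delta-j\theta$.

*Indices $j\le ra$.* Take a demand with at least $a$ users in each group, and mark $a$ users per group. Omit one group at random, and choose $T$ as $j$ random marked users from the other groups. Each group contributes $j/N$ users on average. Averaging (13) and using (11) gives
$$u_j\le0\qquad(0\le j\le ra).\tag{23}$$

*Indices $K-s>ra$.* For each $1\le s<K-ra$, take a demand with $|G_1|=s$ and the other groups as equal as possible. These other groups have between $a$ and $(K-s)/r+1$ users. Write the average of $i_2,\dots,i_N$ as $\theta+\eta_s$. By (10) and (11), $0\le i_1\le\theta-r\eta_s$. Applying (13) to $T=[K]\setminus G_1$ gives
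$$u_{K-s}\le(K-s)\eta_s\le K\theta/r.\tag{24}$$

For $s\le j\le s+(r-1)a$, mark $a$ users in each of $G_2,\dots,G_N$ and omit one of these groups at random. Let $T$ consist of $G_1$ and $j-s$ random marked users from the remaining groups. Averaging (13) gives
$$u_j\le s(\theta-r\eta_s)+(j-s)(\theta+\eta_s)-j\theta=-(Ns-j)\eta_s.\tag{25}$$

*Combining the bounds.* Let $s_0=\lceil K/r^2\rceil$. For each of the above $s$ with $s_0<s\le a$, define the set of $r$ integers
$$P_s=\{j:\ s_0+r(s-s_0-1)<j\le s_0+r(s-s_0)\}.$$
These sets are disjoint, and both (23) and (25) apply to their elements. Moreover, $Ns-j\ge rs_0\ge K/r$ for $j\in P_s$. Hence
$$u_{K-s}+\sum_{j\in P_s}u_j\le0.$$
This follows from (24) and (25) when $\eta_s\ge0$, and from (23) and (24) otherwise.

At most $s_0+N-2\le K/r^2+r$ values of $s$ remain, and we bound them by (24). All other $u_j$ are nonpositive by (23). Thus (9) gives
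$$KM-1\le K\Delta+\binom K2\theta+K\theta\Big(\frac K{r^3}+1\Big)=\frac{K\Delta}{2N}\Big(K+2N+1+\frac{2K}{r^3}\Big).\qquad∎$$

## IV. New caching schemes

We work over a sufficiently large finite field $\mathbb F$. A *code* is a subspace $\mathcal C\subseteq V^K$. Its block size is $\alpha=\dim V$ and its redundancy is $\rho=K\alpha-\dim\mathcal C$.

Let $G$ be a nonempty proper subset of $[K]$. We say that $\mathcal C$ *serves $G$ with budgets $(\beta_j)_{j\notin G}$ and defect $\sigma$* if there are subspaces $I_j(G)\subseteq V$, of dimension at most $\beta_j$, such that
$$Q_k(G)=\{x_k:\ x\in\mathcal C,\ x_j\in I_j(G)\text{ for all }j\notin G\}$$
has codimension at most $\sigma$ for every $k\in G$.

Budgets and defects add under direct sums of codes. Lowering one budget by one adds at most one linear constraint on $x$, so it raises the defect by at most one.

For $1\le\nu\le K-1$, let $\mathcal C_\nu$ consist of the $K\times K$ matrices with zero diagonal whose differences $(x_{kl}-x_{lk})_{k<l}$ lie in a fixed MDS code of length $\binom K2$ and dimension $\binom\nu2$. Block $k$ is row $k$ without its diagonal entry. In particular, $\mathcal C_1$ consists of symmetric matrices. Up to signs, $\mathcal C_\nu$ is the dual of the minimum bandwidth code of [12] in which any $K-\nu$ of the $K$ nodes recover the data.

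**Lemma 4.** *The code $\mathcal C_\nu$ has block size $K-1$ and redundancy $\sum_{j=\nu}^{K-1}j$. It serves every $G$ with budgets $1$ and defect $0$. If $K-|G|<\nu$, it serves $G$ with budgets $0$ and defect $0$.*

*Proof.* The dimension of $\mathcal C_\nu$ is $\binom K2+\binom\nu2$, which gives the redundancy. Fix $k\in G$ and prescribe block $k$ arbitrarily.

For budgets 1, let $I_j(G)$ be spanned by the indicator vector of $G$. Set $x_{jl}=x_{lj}=x_{kj}$ for $j\notin G$, $l\in G$, and set $x_{jl}=0$ for $j,l\notin G$. Complete the matrix symmetrically inside $G$. The result is a codeword with the required blocks.

For budgets 0, prescribe zero rows outside $G$. At most $\nu$ rows are now fixed, so at most $\binom\nu2$ differences are fixed. Extend these to a word of the MDS code. Every other difference contains an entry that is still free, and we choose that entry to match the word. ∎

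**Lemma 5.** *Let the files have dimension $F$, and let $Z_k=\sum_nL_{k,n}W_n\in\mathbb F^c$ for linear maps $L_{k,n}$. Fix a demand with all groups nonempty, and subspaces $I_k\subseteq\mathbb F^c$ with $\dim I_k=a_n$ for $k\in G_n$. Put*
$$\mathcal Y_n=\{w:\ L_{j,n}w\in I_j\text{ for all }j\notin G_n\}.$$
*Suppose that $L_{k,n}\mathcal Y_n+I_k=\mathbb F^c$ for all $n$ and $k\in G_n$, and that $|\mathbb F|\ge K$. Then $NF-Nc+\sum_na_n$ broadcast symbols suffice.*

*Proof.* The kernels of the surjections $\mathcal Y_n\to\mathbb F^c/I_k$, for $k\in G_n$, all have codimension $c-a_n$. They have a common complement $Y_n$ in $\mathcal Y_n$. It can be built one vector at a time, because a vector space is not a union of at most $|\mathbb F|$ proper subspaces. The server sends the cosets $W_n+Y_n$, which takes the stated number of symbols.

Two libraries with the same broadcast differ by some $(w_1,\dots,w_N)$ with $w_m\in Y_m$. If they also give the same cache to $k\in G_n$, then
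$$L_{k,n}w_n=-\sum_{m\ne n}L_{k,m}w_m\in I_k.$$
Thus $w_n$ lies both in $Y_n$ and in the $k$th kernel, so $w_n=0$. User $k$ can therefore decode. ∎

Splitting each file into $K$ blocks, caching the sum of the $k$th blocks at user $k$, and taking $I_k=0$ recovers the pair $(1/K,\,N-N/K)$ of [2].

### A. Case I: $N=2$, $K\ge4$

**Theorem 4.** *For $K\ge4$, linear placement and linear delivery achieve*
$$M=M_K,\qquad R=2-\frac{2K-3}{K(K-1)-\Lambda_K}.$$
*This pair satisfies $\Lambda_K\Delta=KM-1$.*

*Proof. Parameters.* For $K\ge5$, let $p$ attain the minimum in (6) and put $e=1/p$. For $K=4$, put $e=3/4$. Define
$$\beta_1=0,\qquad \beta_s=\frac{(es-1)^+}{s-1}\ \ (2\le s\le\mu),\qquad \beta_{K-s}=1-\beta_s\ \ (1\le s\le\mu),$$
with $\beta_{K/2}=\frac12$ for even $K$. Let
$$c_J=e\quad(1\le J\le\mu),\qquad c_J=\frac{1+(J-1)\beta_J}{J}\quad(\mu<J\le K-1).$$
Then $c_{K-1}=1$, and for all $J$,
$$J(c_J-\beta_J)^+\le1-\beta_J=\beta_{K-J}.\tag{26}$$
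With $\Delta=1$ in (22), we have $sc_s+(K-s)c_{K-s}=K-s+1-\varphi_s(e)$ for $s\le\mu$. Hence
$$\sum_{J=1}^{K-1}Jc_J=\Lambda_K.\tag{27}$$

We check that $c_J$ is nondecreasing. For $K=4$ the sequence is $\frac34,\frac34,1$. For $K\ge5$, the bound $e\le\frac12$ gives
$$c_\mu\le\frac12<\frac12+\frac1K<\frac12+\frac1{2(\mu-1)}\le1-\beta_\mu\le c_{K-\mu}.$$
When $K$ is even, the middle value is $c_{K/2}=\frac12+\frac1K$.

It remains to compare $c_{J-1}$ and $c_J$ for $J=K-s$ with $s<\mu$. Here $1-c_J=\frac{J-1}J\beta_s$, so the comparison is trivial for $s\le p$. For $s>p$,
$$\frac{\beta_{s+1}}{\beta_s}=1+\frac{p-1}{s(s-p)}\ge1+\frac1{J(J-2)},$$
which is equivalent to $c_{J-1}\le c_J$.

*The code.* Let $D$ be a common denominator of all $c_J$ and $\beta_J$, and put $c_0=0$. Let $\mathcal C$ be the direct sum, over $\nu$, of $D(c_\nu-c_{\nu-1})$ copies of $\mathcal C_\nu$. By Lemma 4 and (27), it has $\alpha=(K-1)D$ and $\rho=\Lambda_KD$.

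If $K-|G|=J$, then $\mathcal C$ serves $G$ with budgets $Dc_J$ and defect 0. By (26), it also serves $G$ with budgets $D\beta_J$ and defect $D\beta_{K-J}$. Fix such subspaces $I_j(G)$ for every $G$, enlarging them if necessary to dimension exactly $D\beta_J$. Then
$$\dim Q_k(G)+\dim I_k(G^c)\ge\alpha\qquad(k\in G).\tag{28}$$

*Placement.* Choose invertible maps $B_k:V\to V$ such that, for every proper subset $G$ containing $k$,
$$Q_k(G)+B_kI_k(G^c)=V,\qquad B_kQ_k(G)+I_k(G^c)=V.\tag{29}$$
By (28), each condition is implied by the nonvanishing of a nonzero polynomial in the entries of $B_k$. There are finitely many conditions, so they can all be met after extending the field.

Represent the two files as codewords $x,y\in\mathcal C$, so that $F=D(K(K-1)-\Lambda_K)$. User $k$ stores $Z_k=x_k+B_ky_k$. Thus $M=\alpha/F=M_K$.

*Delivery.* Suppose both files are requested. Take $I_k=B_kI_k(G_2)$ for $k\in G_1$, and $I_k=I_k(G_1)$ for $k\in G_2$. Conditions (29) are then the hypotheses of Lemma 5, with
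$$a_1+a_2=D\beta_{|G_1|}+D\beta_{|G_2|}=D.$$
The broadcast has $2F-(2K-3)D$ symbols, as claimed.

If only one file is requested, the server sends it. This is within the stated rate, since $K(K-1)-\Lambda_K\ge\frac58K^2-K\ge2K-3$ for $K\ge4$. ∎

### B. Case II: $N\ge3$, $K\ge2N$

A cache now receives interference from several files, and all of it must lie in one small subspace. We arrange this by placing the constraints of different files on different coordinates.

**Lemma 6.** *Let $\mathcal C$ have block size $\alpha$ and redundancy $\rho>0$. Suppose that for every demand with all groups nonempty there are nonnegative integers $a_1,\dots,a_N$, with sum $D$, such that $\mathcal C$ serves each $G_n$ with budgets $(a_{d_j})_{j\notin G_n}$ and defect $a_n$. Let $c\ge\max\{N\alpha,D\}$ be an integer with $F:=Kc-\rho\ge Nc$. Then a linear scheme achieves*
$$M=\frac cF,\qquad \Delta=\frac DF=\frac{KD}{\rho}\Big(M-\frac1K\Big).$$

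*Proof.* Fix a linear surjection $(\pi_1,\dots,\pi_N):\mathbb F^c\to V^N$. Represent file $n$ by blocks $x_{n,1},\dots,x_{n,K}\in\mathbb F^c$ subject to $(\pi_nx_{n,k})_k\in\mathcal C$. This space has dimension $F$. User $k$ stores $\sum_nx_{n,k}$.

For $k\in G_n$, choose $I_k\subseteq\mathbb F^c$ of dimension $a_n$ with
$$\pi_mI_k\supseteq I_k(G_m)\quad(m\ne n),\qquad \pi_nI_k+Q_k(G_n)=V.$$
This is possible because each requirement needs at most $a_n$ spanning vectors, and the $N$ projections of a vector can be prescribed independently.

Every codeword used in defining $Q_k(G_n)$ now lifts to an element of $\mathcal Y_n$. Its $k$th block can be changed freely by vectors of $\ker\pi_n$. Hence Lemma 5 applies and gives $\Delta=D/F$.

If some file is not requested, the server sends the requested files. This suffices because $NM\le1$ implies $R\ge N-1$. ∎

**Theorem 5.** *For $N\ge3$ and $K\ge2N$, a linear scheme achieves*
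$$\Delta=\frac{2N}{K+1}\Big(M-\frac1K\Big)\qquad\text{at}\qquad M=\frac{2N}{(2N-1)K-1}.$$
*If $K>4N^2-10N+8$, a linear scheme achieves $\Delta<\frac{2N}{K+1}(M-\frac1K)$ at some $M>1/K$.*

*Proof.* For the first statement, append a zero coordinate to each block of $\mathcal C_1$. The resulting code has $\alpha=K$ and $\rho=\binom{K+1}2$, and it serves every group with budgets 1 and defect 1. Apply Lemma 6 with $a_n=1$ and $c=NK$.

For the second statement, let $t=2N-2$. We use the exterior algebra construction behind determinant codes [15], [16]. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb F^K$, let $U_k$ be spanned by the $e_l$ with $l\ne k$, and let $\iota_k$ be contraction with the $k$th coordinate form. Define
$$\mathcal E=\{(\iota_kw)_{k\in[K]}:\ w\in{\textstyle\bigwedge}^t\mathbb F^K\},$$
with block $k$ in $\bigwedge^{t-1}U_k$. Its block size is $\alpha'=\binom{K-1}{t-1}$ and its redundancy is $K(1-1/t)\alpha'$.

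Given $G$, put $u=\sum_{l\in G}e_l$. For $k\in G$, $v\in\bigwedge^{t-1}U_k$ and $j\notin G$,
$$\iota_k(u\wedge v)=v,\qquad \iota_j(u\wedge v)\in u\wedge{\textstyle\bigwedge}^{t-2}U_j.$$
Thus $\mathcal E$ serves $G$ with budgets $\binom{K-2}{t-2}=\frac{t-1}{K-1}\alpha'$ and defect 0. Trivially, it also serves $G$ with budgets 0 and defect $\alpha'$.

Take the direct sum of $\mathcal C_1$, $\mathcal E$ and $\mathcal C_{K-1}$ with multiplicities
$$1,\qquad \frac1{\alpha'},\qquad \frac1{N-1}-\frac{t-1}{K-1}>0.$$
Here and below, all quantities are to be multiplied by a common denominator.

If every group has at least two users, take $a_n=1$ for all $n$. The budgets are spent on $\mathcal C_1$, the defect is spent on $\mathcal E$, and $\mathcal C_{K-1}$ needs neither.

Otherwise, say $|G_1|=1$. Take $a_1=0$ and $a_n=N/(N-1)$ for $n\ge2$. The direct sum serves every group with budgets $N/(N-1)$ and defect 0, which handles $G_1$. For any other group, lower the budget of the single user in $G_1$ to zero. This raises the defect to at most $N/(N-1)$, as permitted.

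Lemma 6 therefore applies, for large $c$, with $D=N$ and
$$\rho=\binom K2+K-\frac Kt+\frac{K-1}{N-1}-t+1=\binom{K+1}2+\frac{K-(4N^2-10N+8)}{2(N-1)}.$$
Hence $KD/\rho<2N/(K+1)$. ∎

## V. Comparison with previous bounds

Table II compares the slopes of the two-file excess at $M=1/K$. The lower bound $8/11$ for $K=4$ was already found in [6].

**Table II. Slope of the excess for the $(2,K)$ network**

| $K$ | Lower bound [4] | Lower bound, Theorem 1 | Exact, linear placement | Tian–Chen scheme [5] | $M_K$ |
|---|---|---|---|---|---|
| 4 | $2/3$ | $8/11$ | $16/21$ | $4/5$ | $4/9$ |
| 5 | $1/2$ | $5/9$ | $10/17$ | $2/3$ | $8/23$ |
| 6 | $2/5$ | $6/13$ | $12/25$ | $4/7$ | $2/7$ |
| 7 | $1/3$ | $7/18$ | $28/69$ | $1/2$ | $8/33$ |
| $K\to\infty$ | $\sim 2/K$ | $\sim 8/(3K)$ | $\sim 8/(3K)$ | $\sim 4/K$ | $\sim 8/(5K)$ |

**Theorem 6.** *Consider the $(2,K)$ network with $K\ge4$, and let $1/K\le M\le M_K$. Under linear placement and arbitrary delivery, the exact rate memory tradeoff is*
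$$R_L(M)=2-2M+\frac{KM-1}{\Lambda_K}.$$
*For every $M>M_K$, $R_L(M)$ lies strictly above this line. For arbitrary codes and $1/K\le M\le M_K$,*
$$\frac8{3K}\Big(M-\frac1K\Big)\le R^*(M)-(2-2M)\le\frac8{3K-2}\Big(M-\frac1K\Big).$$

*Proof.* Memory sharing between $(1/K,\,2-2/K)$ and the pair in Theorem 4 achieves the line, and Theorem 2 is the converse. On the line,
$$(K-1)\Delta-M=\frac{K(K-1)-\Lambda_K}{\Lambda_K}(M-M_K).$$
For $M>M_K$ this is positive, so Theorem 2 excludes equality.

For the last statement, (5) gives $\overline\Lambda_K<3K^2/8$, and we apply Theorem 1. Taking $p=\mu$ in (6) gives $\Theta_K\le(K-3)/4$, which also holds for $K=4$. Hence $\Lambda_K\ge(3K^2-2K+2)/8>K(3K-2)/8$, which yields the upper bound. ∎

**Remark 1.** For $K=4$, the second line of Lemma 1 joins $(\frac49,\frac{34}{27})$ to the Tian–Chen point $(\frac23,1)$. For $M\ge\frac23$, linear schemes are known to be optimal among all codes [5], [6]. The complete linear placement tradeoff of the $(2,4)$ network therefore has the corner points
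$$(0,2),\ \ (\tfrac14,\tfrac32),\ \ (\tfrac49,\tfrac{34}{27}),\ \ (\tfrac23,1),\ \ (1,\tfrac23),\ \ (\tfrac32,\tfrac14),\ \ (2,0).$$

Theorems 3 and 5, with memory sharing, give the result for larger libraries.

**Theorem 7.** *Let $N\ge3$, $K\ge2N$ and $\frac1K\le M\le\frac{2N}{(2N-1)K-1}$. Then*
$$\frac{2N\,(M-1/K)}{K+2N+1+2K/(N-1)^3}\le R^*(M)-(N-NM)\le\frac{2N\,(M-1/K)}{K+1}.$$
*If $K>4N^2-10N+8$, then $\delta(N,K)<2N/(K+1)$.*

**Remark 2.** As $K\to\infty$, the ratio of these two bounds tends to $1.25$ for $N=3$, to less than $1.04$ for $N=5$, and to less than $1.003$ for $N=10$. The corresponding ratios in (4) are 6, 20 and 90.

## VI. Conclusions

We studied the case $K\ge2N$ left open in [4], for cache sizes just above $1/K$. For two files and linear placement, we found the second segment of the tradeoff exactly for every $K\ge4$. For large $K$, the optimal scheme leaves almost all interference with the users who request the more popular file. Its excess over the cut set bound is within a factor $3K/(3K-2)$ of the best possible for any code. For three or more files, we determined the excess near $1/K$ to within a factor that approaches one as $N$ and $K/N$ grow.

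This paper does not give the exact two-file slope for nonlinear placement at finite $K$, the linear tradeoff beyond $M_K$ for $K\ge5$, or the exact many-user slope for $N\ge3$.
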